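# Expressive Power of Tensor Product Neural Networks with a Shared Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

NBM-TPNN is a neural network for the functional ANOVA model in which all factors of a basis function use the same sigmoid neuron. Its components are therefore symmetric. We ask whether symmetry is the only restriction, and show that this is true exactly up to order two. From order three on, there are smooth symmetric interactions orthogonal to every NBM-TPNN of every width. We then measure the loss exactly. On $N$ equally spaced input levels, as produced by a rank transformation, we find the dimension of the representable interactions for every $N$ and every order. The formula involves Euler's totient function. The representable share of symmetric interactions tends to $3/\pi^2$ at order three and to zero at higher orders. Finally, an average of $d-1$ sigmoids with rationally independent slopes, used as the activation, restores universality for symmetric interactions through order $d$. At least $d/3$ sigmoids are necessary.

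## 1. Introduction

The functional ANOVA model explains a prediction through components that each depend on a few features. Neural versions include NAM (Agarwal et al., 2021), NBM (Radenovic et al., 2022) and ANOVA-TPNN (Park et al., 2025a). ANOVA-TPNN builds a component from $K$ products of centered sigmoids. Park et al. prove that it approximates Lipschitz components of order $d$ with error $O(K^{-1/d})$.

To reduce the number of parameters, they also introduce NBM-TPNN. Here all components of one order share a basis, and all factors of a product share one location and one scale. They test this model on main effects and give no approximation theorem for it.

Tying the factors makes each component symmetric. One might expect no further loss, since the products $h(x_1)\cdots h(x_d)$ span a dense set of symmetric functions and sums of sigmoids approximate any $h$. But expanding such a product gives terms with different neurons in different coordinates, and the model lacks those terms. The question matters for interpretation: an interaction orthogonal to the model receives importance zero in the population least-squares fit, however strong it is.

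Our contributions are the following.

- We prove that NBM-TPNN is universal for symmetric interactions if and only if the order is at most two. At those orders it attains the best rate possible for a basis shared by all targets.
- We compute the dimension of its span on $N$ equally spaced levels, for all $N$ and all orders.
- We restore universality at any prescribed order by changing only the activation, and determine the number of sigmoids this requires to within a factor of three.

## 2. Background

### 2.1 Notation

Let $\mathcal X$ be $[-1,1]$ or a finite subset of $\mathbb R$, with a probability measure $\mu$. We write $s(t)=1/(1+e^{-t})$ and $h^{\otimes d}(\mathbf x)=\prod_{j=1}^d h(x_j)$. Lipschitz constants refer to the Euclidean norm. Euler's totient function is denoted by $\operatorname{tot}(k)$, and the imaginary unit by $\mathrm i$.

A function on $\mathcal X^d$ satisfies the *sum-to-zero condition* (Hooker, 2007) if its $\mu$-integral in each single variable vanishes identically. Let $\mathcal S_d$ be the space of continuous symmetric functions satisfying this condition.

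### 2.2 NBM-TPNN

For a positive activation $\sigma$ and $\theta=(a,b)\in(0,\infty)\times\mathbb R$, the basis network of Park et al. (2025a) can be written as

$$
\phi_\theta(x)=1-\frac{\sigma(ax+b)}{\eta_\theta},\qquad \eta_\theta=\int\sigma(ax+b)\,\mu(dx).
$$

Their choice is $\sigma=s$, which we assume unless stated otherwise. NBM-TPNN models the component of a feature set $S$ of size $d$ by

$$
f_S=\sum_{k=1}^K\beta_{S,k}\,\phi_{\theta_{d,k}}^{\otimes d}.
$$

The components available at some width thus form the space

$$
\mathcal N_d=\operatorname{span}\{\phi_\theta^{\otimes d}\}\subseteq\mathcal S_d .
$$

### 2.3 Shared parameters and algebraic constraints

Cohen et al. (2016) observed that sharing weights in a sum of products forces symmetry. Their factors are arbitrary vectors, whereas ours lie in a two-parameter family. Approximation theorems for symmetric networks (Zaheer et al., 2017; Yarotsky, 2018; Siegel et al., 2026) use flexible inner or outer networks. The product architectures of Park et al. (2025b) and Choi and Han (2026) give each factor its own parameters. None of these results determines $\mathcal N_d$.

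Our dimension formula counts the polynomial equations satisfied by differences of the outputs of one neuron. Alexandr and Montúfar (2025) study equations for the outputs of ReLU networks. The closest algebraic result we know is Terao's (2002) Hilbert series for the algebra generated by reciprocals of linear forms. We need differences of cotangents, whose poles form a toric arrangement (De Concini and Procesi, 2005).

We borrow three ideas. Obtaining polynomials from neurons of small slope is due to Leshno et al. (1993) and Mhaskar (1996). Studying sigmoid networks through their complex poles goes back to Fefferman (1994). The link between cotangent values and Dirichlet $L$-functions appears in Chowla (1970) and Okada (1981).

## 3. Interactions Represented by NBM-TPNN

### 3.1 Universal approximation up to order two

**Theorem 3.1.** *Let $\mathcal X=[-1,1]$ and $d\le2$. For every $K\ge1$ there are $\theta_1,\dots,\theta_K$ such that every $L$-Lipschitz $g\in\mathcal S_d$ satisfies*

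$$
\inf_{\beta\in\mathbb R^K}\Big\|g-\sum_{k=1}^K\beta_k\phi_{\theta_k}^{\otimes d}\Big\|_\infty\le C_dLK^{-1/d}.
$$

*In particular, $\mathcal N_d$ is uniformly dense in $\mathcal S_d$. If $\mu$ is uniform, every $K$-dimensional function space has worst-case error at least $c_dLK^{-1/d}$ on these targets. The constants $c_d,C_d>0$ depend only on $d$.*

The parameters do not depend on $g$, so one basis serves all pairs of features at once. At order two, the proof rests on the nonvanishing of the even Bernoulli numbers.

### 3.2 Failure from order three

For $\mathbf u,\mathbf v\in\mathcal X^d$, let $\Delta_{\mathbf u,\mathbf v}f$ be the alternating sum of $f$ over the corners of the box $\prod_j\{u_j,v_j\}$, with signs such that

$$
\Delta_{\mathbf u,\mathbf v}h^{\otimes d}=\prod_j\big(h(v_j)-h(u_j)\big).
$$

**Proposition 3.2.** *For $f\in\mathcal N_d$, the number $\Delta_{\mathbf u,\mathbf v}f$ depends only on the multiset of the $2d$ endpoints and the multiset of the $d$ differences $v_j-u_j$.*

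*Proof.* By linearity, take $f=\phi_\theta^{\otimes d}$. In each factor use

$$
s(t)-s(t')=\frac{\sinh((t-t')/2)}{2\cosh(t/2)\cosh(t'/2)}.\qquad\square
$$

For $d=3$, consider

$$
\begin{aligned}
\mathbf u&=(c-r_1,\;c-r_2,\;c-r_3),\\
\mathbf v&=(c+r_2,\;c+r_3,\;c+r_1),\\
\mathbf v'&=(c+r_3,\;c+r_1,\;c+r_2).
\end{aligned}\tag{1}
$$

Proposition 3.2 gives $\Delta_{\mathbf u,\mathbf v}f=\Delta_{\mathbf u,\mathbf v'}f$. For a single neuron this is the classical relation for six points in involution. It has the following consequence.

**Theorem 3.3.** *Let $\mu$ be uniform on $[-1,1]$.*

*(a) The function $g(\mathbf x)=\cos(\pi x_1)\cos(\pi x_2)\cos(\pi x_3)$ belongs to $\mathcal S_3$, and $\|g-f\|_\infty\ge1/3$ for every $f\in\mathcal N_3$.*

*(b) For every $d\ge3$, there is an infinite-dimensional space of $C^\infty$ functions in $\mathcal S_d$ that is orthogonal to $\mathcal N_d$ in $L^2(\mu^{\otimes d})$.*

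Under independent uniform inputs, sum-to-zero components on different feature sets are orthogonal. A signal from (b) is therefore orthogonal to the whole NBM-TPNN, and its population least-squares fit is zero.

### 3.3 Exact dimension on equally spaced levels

Park et al. (2025a) replace each feature by its ranks. Without ties, this makes the levels equally spaced. On any $N$ levels, $\dim\mathcal S_d=\binom{N+d-2}{d}$. Our main theorem gives the dimension of the representable part.

**Theorem 3.4.** *Let $\mathcal X$ consist of $N\ge2$ equally spaced points. For every $\mu$ and every $d\ge1$,*

$$
\dim\mathcal N_d=(N-1)+(d-1)\binom{N-1}{2}+\binom{d-1}{2}T_N,
$$

*where*

$$
T_N=\frac12\sum_{k=3}^{N-1}(N-k)\operatorname{tot}(k).
$$

Summing the classical estimate $\sum_{k\le n}\operatorname{tot}(k)=3n^2/\pi^2+O(n\log n)$ over $n<N$ gives $T_N=N^3/(2\pi^2)+O(N^2\log N)$. This yields the next result.

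**Corollary 3.5.** *For fixed $d$ and $N\to\infty$,*

$$
\frac{\dim\mathcal N_d}{\dim\mathcal S_d}=
\begin{cases}
1,& d\le2,\\
3/\pi^2+O(N^{-1}\log N),& d=3,\\
\Theta(N^{3-d}),& d\ge4.
\end{cases}
$$

The ratio has a statistical meaning. Let $\mu$ be uniform and draw a target uniformly from the $L^2$ unit sphere of $\mathcal S_d$. The ratio is then the expected population $R^2$ of the best NBM-TPNN of unlimited width.

On a finite set of levels, the loss depends on the arithmetic of the levels.

**Proposition 3.6.** *If $\mathcal X=\{x_0,\dots,x_{N-1}\}$ and the numbers $x_l-x_0$, $l\ge1$, are linearly independent over $\mathbb Q$, then $\mathcal N_d=\mathcal S_d$ for all $d$.*

### 3.4 Extension to other activations

Universality can be recovered while keeping two learnable parameters per basis function.

**Theorem 3.7.** *Let $\mathcal X=[-1,1]$.*

*(a) Let $\sigma(t)=m^{-1}\sum_{i=1}^m s(\omega_it)$, where $\omega_1,\dots,\omega_m>0$ are linearly independent over $\mathbb Q$. Then Theorem 3.1 holds for every $d\le m+1$.*

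*(b) Let $\sigma(t)=\sum_{i=1}^m\rho_i\,s(\omega_it+\tau_i)$, with arbitrary $\rho_i,\omega_i>0$ and $\tau_i\in\mathbb R$. If $d>3m$, then $\mathcal N_d$ is not uniformly dense in $\mathcal S_d$.*

For example, $\sigma(t)=\{s(t)+s(\sqrt2\,t)\}/2$ handles all symmetric three-way interactions.

## 4. Numerical Illustration

Table 1 evaluates Theorem 3.4. The loss is already substantial for features recorded in deciles.

**Table 1.** Values of $\dim\mathcal N_d\,/\,\dim\mathcal S_d$.

| Levels | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| $N=5$ | 10/10 | 19/20 | 31/35 | 46/56 |
| $N=10$ | 45/45 | 124/165 | 246/495 | 411/1287 |
| $N=20$ | 190/190 | 750/1330 | 1699/7315 | 3037/33649 |

The first row gives a consistency check. On five levels, (1) supplies one cubic equation in the four consecutive differences of a neuron. Its multiples account for the deficits $1$, $4$ and $10$.

## 5. Conclusion

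Through order two, symmetry is the only restriction imposed by the tied sigmoid of NBM-TPNN. At higher orders the model also misses most symmetric interactions on fine grids, by an amount that we have computed exactly. A fixed average of sigmoids removes this second restriction.

Our positive results use small slopes and large output weights, so they do not guarantee that gradient descent finds the approximants. We leave open a full description of the closure of $\mathcal N_d$ on $[-1,1]^d$ for $d\ge3$, and the exact number of sigmoids between $d/3$ and $d-1$ needed in Theorem 3.7.

## References

- Agarwal, R., et al. (2021). Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*.
- Alexandr, Y. and Montúfar, G. (2025). Constraining the outputs of ReLU neural networks. arXiv:2508.03867.
- Choi, H.-S. and Han, B.-S. (2026). A multiplicative neural network architecture: Locality and regularity of approximation. arXiv:2602.06374.
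- Chowla, S. (1970). The nonexistence of nontrivial linear relations between the roots of a certain irreducible equation. *J. Number Theory* 2.
- Cohen, N., Sharir, O. and Shashua, A. (2016). On the expressive power of deep learning: A tensor analysis. *COLT*.
- De Concini, C. and Procesi, C. (2005). On the geometry of toric arrangements. arXiv:math/0505351.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16.
- Leshno, M., Lin, V., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8.
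- Okada, T. (1981). On an extension of a theorem of S. Chowla. *Acta Arith.* 38.
- Park, S., Kong, I., Choi, Y., Park, C. and Kim, Y. (2025a). Tensor product neural networks for functional ANOVA model. *ICML*. arXiv:2502.15215.
- Park, S., Kim, C., Lee, J., Shin, Y., Kong, I. and Kim, Y. (2025b). Bayesian neural networks for functional ANOVA model. arXiv:2510.00545.
- Radenovic, F., Dubey, A. and Mahajan, D. (2022). Neural basis models for interpretability. *NeurIPS*.
- Siegel, J. W., Hordan, S., Lawrence, H., Syed, A. and Dym, N. (2026). Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
- Terao, H. (2002). Algebras generated by reciprocals of linear forms. *J. Algebra* 250.
- Yarotsky, D. (2018). Universal approximations of invariant maps by neural networks. arXiv:1804.10306.
- Zaheer, M., et al. (2017). Deep sets. *NeurIPS*.

# Appendix

## A. Proof of Theorems 3.1 and 3.7(a)

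Theorem 3.1 is the case $m=1$, $\omega_1=1$. Throughout this section, $\sigma$ is as in Theorem 3.7(a) and $d\le m+1$.

### A.1 Main argument

We first approximate the target by a polynomial, and then obtain that polynomial from neurons of small slope.

**Step 1. Approximation by polynomials.** Put $n=\lfloor K^{1/d}\rfloor$. Let $\mathcal L$ be the set of integer vectors $\lambda_1\ge\dots\ge\lambda_d\ge1$ with $|\lambda|=\sum_j\lambda_j\le n$. Then $|\mathcal L|\le K$. Define

$$
p_r(x)=\frac1{r!}\Big(x^r-\int t^r\mu(dt)\Big),\qquad P_\lambda(\mathbf x)=\sum_{\lambda'}\prod_jp_{\lambda'_j}(x_j),
$$

where $\lambda'$ runs over the distinct rearrangements of $\lambda$.

Let $\Pi$ symmetrize a function and then subtract its $\mu$-mean in each variable in turn. This operator has norm at most $2^d$ and fixes $\mathcal S_d$. By Jackson's theorem, some polynomial $q$ of total degree at most $n$ satisfies $\|g-q\|_\infty\le C'_dL/n$. Hence

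$$
\Pi q=\sum_{\lambda\in\mathcal L}q_\lambda P_\lambda,\qquad \|g-\Pi q\|_\infty\le2^dC'_dL/n .
$$

The sum-to-zero condition gives $\|g\|_\infty\le2L$, and the $P_\lambda$ are linearly independent. Thus $|q_\lambda|\le BL$ for a constant $B$ independent of $g$.

**Step 2. Obtaining $P_\lambda$ from a shared basis.** For a polynomial $P$ in $d$ variables, set

$$
P[\sigma](t)=P(\partial_{t_1},\dots,\partial_{t_d})\prod_j\sigma(t_j)\Big|_{t_1=\dots=t_d=t}.
$$

The following lemma is proved in Section A.2.

**Lemma A.1.** *Let $P$ be homogeneous, symmetric and divisible by each variable. If $P[\sigma]\equiv0$, then $P=0$.*

Write $\sigma_\lambda=\prod_j\sigma^{(\lambda_j)}$. By the lemma, the $\sigma_\lambda$ with a fixed value of $|\lambda|$ are linearly independent. So are the functions $a^{|\lambda|}\sigma_\lambda(b)$, $\lambda\in\mathcal L$, on $(0,\infty)\times\mathbb R$. We can therefore choose $|\mathcal L|$ points $(a_k,b_k)$ for which the matrix $M_{k\lambda}=a_k^{|\lambda|}\sigma_\lambda(b_k)$ is invertible.

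Put $\theta_k=(\varepsilon a_k,b_k)$. Taylor's formula gives, uniformly on the cube,

$$
(-\eta_{\theta_k})^d\phi_{\theta_k}^{\otimes d}=\sum_{\lambda\in\mathcal L}M_{k\lambda}\,\varepsilon^{|\lambda|}P_\lambda+O(\varepsilon^{n+1}).
$$

Apply $M^{-1}$ and divide by $\varepsilon^{|\lambda|}$. Each $P_\lambda$ is then within $O(\varepsilon)$ of the span of these basis functions.

**Completion of the proof.** Since $|q_\lambda|\le BL$, one sufficiently small $\varepsilon$ gives the upper bound for all $g$. Density follows because the functions $\Pi q$, with $q$ a polynomial, are Lipschitz and dense in $\mathcal S_d$.

For the lower bound, divide $[-1,1]$ into $d$ blocks of $n+1$ intervals, each of length $\ell=2/(d(n+1))$. For an interval $I$, let $h_I$ be one full period of the sine function on $I$, extended by zero. Let $\mathbf I=(I_1,\dots,I_d)$ range over the choices of one interval from each block. For any signs $\epsilon_{\mathbf I}$, the function

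$$
g(\mathbf x)=\frac{L\ell}{2\pi\sqrt d}\sum_{\mathbf I}\epsilon_{\mathbf I}\sum_{\text{permutations }\tau}\ \prod_jh_{I_{\tau(j)}}(x_j)
$$

lies in $\mathcal S_d$. It is $L$-Lipschitz because the supports of its terms have disjoint interiors.

Let $\mathbf x_{\mathbf I}$ be the point at which all $h_{I_j}(x_j)$ equal $1$. There are $(n+1)^d>K$ such points. Any $K$-dimensional space is therefore annihilated by a nonzero functional $f\mapsto\sum_{\mathbf I}v_{\mathbf I}f(\mathbf x_{\mathbf I})$. If the signs satisfy $\epsilon_{\mathbf I}v_{\mathbf I}=|v_{\mathbf I}|$, then $g$ has distance at least $L\ell/(2\pi\sqrt d)$ from that space. $\square$

### A.2 Proof of Lemma A.1

For $d=1$, it suffices that $\sigma$ is not a polynomial. Let $d\ge2$, and number the variables of $P$ from $0$ to $d-1$. For $t<0$,

$$
m\sigma(t)=\sum_{i=1}^m\sum_{n\ge1}(-1)^{n-1}e^{n\omega_it}.
$$

So $P[\sigma]$ is an absolutely convergent exponential series whose exponents tend to infinity. Each of its coefficients must vanish.

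Fix positive integers $n_1,\dots,n_{d-1}$ and put $y_i=n_i\omega_i$. By rational independence, a term with exponent $y_1+\dots+y_{d-1}$ uses each of $\omega_1,\dots,\omega_{d-1}$ and no other slope. Exactly one slope is used twice. All these terms have sign $(-1)^{\sum n_i-d}$. Using the symmetry of $P$ and removing the common multiplicity $d!/2$, we get

$$
\sum_{i=1}^{d-1}\sum_{r=1}^{n_i-1}G_i(r\omega_i)=0,\qquad G_i(u)=P(u,y_1,\dots,y_i-u,\dots,y_{d-1}).
$$

We have $G_i(0)=0$ and $G_i(y_i-u)=G_i(u)$. The Euler–Maclaurin formula, which is exact for polynomials, turns this equation into

$$
\sum_i\frac1{\omega_i}\int_0^{y_i}G_i(u)\,du-2\sum_{l\text{ odd}}\frac{B_{l+1}}{(l+1)!}\sum_i\omega_i^lG_i^{(l)}(0)=0 .
$$

The left side is a polynomial in $\mathbf y$ that vanishes on a product of infinite sets, so it vanishes identically. The integral term is homogeneous of degree $\deg P+1$, and the term indexed by $l$ is homogeneous of degree $\deg P-l$. The Bernoulli numbers $B_{l+1}$ are nonzero, so

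$$
\sum_{i=1}^{d-1}\omega_i^l\,(\partial_0-\partial_i)^lP(0,\mathbf y)=0\qquad\text{for every odd }l. \tag{2}
$$

**Case of $d=2$.** By (2), the polynomial $G(u)=P(u,1-u)$ is even. It also satisfies $G(1-u)=G(u)$, so it is periodic and hence constant. As $G(0)=0$, homogeneity gives $P=0$.

**Case of $d\ge3$.** Suppose $P\ne0$. Let $r$ be the least integer for which $Q(\mathbf y)=\partial_0^rP(0,\mathbf y)$ is a nonzero polynomial. If $r$ is odd, (2) with $l=r$ gives $Q=0$, a contradiction. If $r$ is even, (2) with $l=r+1$ gives

$$
\Big(\sum_i\omega_i^l\Big)\partial_0^lP(0,\mathbf y)=l\sum_i\omega_i^l\,\partial_iQ(\mathbf y).
$$

Both $Q$ and the left side are symmetric in $\mathbf y$. Exchanging $y_i$ with $y_j$ and subtracting yields

$$
(\omega_i^l-\omega_j^l)(\partial_i-\partial_j)Q=0 .
$$

The slopes are distinct, so $Q$ depends only on $y_1+\dots+y_{d-1}$. It vanishes when $y_1=0$, and $d-1\ge2$. Hence $Q=0$, again a contradiction. $\square$

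## B. Proof of Theorem 3.3

**(a)** Let $D=\Delta_{\mathbf u,\mathbf v}-\Delta_{\mathbf u,\mathbf v'}$, with $c=0$ and $(r_1,r_2,r_3)=(0,\frac12,1)$ in (1). On symmetric functions, the two terms at $\mathbf u$ cancel, as do the terms at $\mathbf v$ and $\mathbf v'$. Thus $D$ has norm at most $12$ on $\mathcal S_3$. We have $Dg=2-(-2)=4$, while $Df=0$ for $f\in\mathcal N_3$. Therefore $\|g-f\|_\infty\ge4/12$.

**(b)** Append the same sides $\{u_j,v_j\}$, $4\le j\le d$, to both boxes in (1). The two boxes are now described by

$$
\xi=(c,r_1,r_2,r_3,u_4,v_4,\dots,u_d,v_d).
$$

Let $\nu_\xi$ be the symmetrization of the signed measure representing $\Delta_{\mathbf u,\mathbf v}-\Delta_{\mathbf u,\mathbf v'}$. It annihilates $\mathcal N_d$ by Proposition 3.2. It also annihilates every function that is constant in one of the variables.

Fix an open interval $I\subset(-1,1)$, and choose $\xi_0$ whose $2d$ endpoints are distinct and lie in $I$. The first box has a corner containing both $c-r_1$ and $c+r_3$. No corner of the second box contains both, since they are the ends of one of its sides. Distinct corners of the first box are not permutations of each other. Hence $\nu_{\xi_0}\ne0$.

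Let $\rho$ be a smooth probability density supported near $\xi_0$, and put $\nu=\int\nu_\xi\,\rho(\xi)\,d\xi$. By weak continuity, $\nu\ne0$ if the support is small enough. Any three of the six linear forms $c\pm r_i$ are independent, so every corner is a surjective linear function of $\xi$. It follows that $\nu$ has a density $g\in C_c^\infty(I^d)$.

This $g$ is symmetric, satisfies the sum-to-zero condition and is orthogonal to $\mathcal N_d$. Disjoint intervals $I$ give infinitely many linearly independent examples. $\square$

## C. Proof of Theorem 3.4

The proof has four steps. We pass to a space of polynomials in cotangents and define a linear map that records certain poles. We then show that this map is onto and compute its kernel.

### C.1 Main argument

**Step 1. Passing to cotangents.** An affine change of the input lets us take $\mathcal X=\{0,\dots,N-1\}$. Let $H$ be the space of functions on $\mathcal X$ with $\mu$-mean zero. The differences $h(x)-h(x+1)$ are coordinates on $H$, and $\mathcal S_d$ is the space of symmetric tensors in $H^{\otimes d}$.

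Linear functionals $\ell$ on $\mathcal S_d$ correspond bijectively to forms $Q$ of degree $d$ on $H$, through $Q(h)=\ell(h^{\otimes d})$. Hence $\dim\mathcal N_d$ is the dimension of the space of forms modulo those that vanish on every $\phi_\theta$.

The differences of $\phi_\theta$ are a common nonzero multiple of those of $\tanh((ax+b)/2)$. By analytic continuation, an identity among them holds for all complex $(a,b)$. Since $\tanh(\mathrm i(t+\pi/2))=-\mathrm i\cot t$, we may use instead

$$
c_x(a,b)=\cot(b+ax),\qquad w_x=c_x-c_{x+1}.
$$

Thus $\dim\mathcal N_d=\dim_{\mathbb C}A$, where $A$ is the space of meromorphic functions on $\mathbb C^2$ given by forms of degree $d$ in $w_0,\dots,w_{N-2}$.

We will use the following limit twice. Let $\gcd(j,k)=1$, $a=\pi j/k+\alpha$ and $b=\alpha z-ax$. As $\alpha\to0$,

$$
\alpha\,c_y(a,b)\longrightarrow\frac{\mathbb I(y\equiv x\bmod k)}{z+y-x}, \tag{3}
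$$

locally uniformly in $z\in\mathbb C\setminus\mathbb Z$.

**Step 2. Recording the poles.** For $F\in A$, $x\in\mathcal X$, $1\le n\le d$ and $a\notin\pi\mathbb Q$, let $C_{x,n}(a)$ be the coefficient of $u^{-n}$ in the Laurent expansion of $F(a,u-ax)$ at $u=0$. The next lemma is proved in Section C.2. All fractions $j/k$ are in lowest terms.

**Lemma C.1.**

1. *Each $C_{x,n}$ is meromorphic and $\pi$-periodic. If $F$ involves only $k+1$ consecutive functions $c_y$, then $C_{x,n}=0$ for $x$ outside that range, and every pole of $C_{x,n}$ has the form $\pi j/k'$ with $k'\le k$.*
2. *The limit of $\alpha^{d-n}C_{x,n}(\pi j/k+\alpha)$ as $\alpha\to0$ is finite and does not depend on $j$.*
3. *$C_{x,n}(-a)=(-1)^{d-n}C_{x,n}(a)$.*
4. *If all $C_{y,n}$ with $y\ge k$ are holomorphic at $\pi j/k$, then so are all $C_{x,n}$ with $x<k$.*

Consider the indices $\tau=(k,y,n,r)$ with

$$
3\le k\le y\le N-1,\qquad n,r\ge1,\qquad e:=d-n-r\ge0 .
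$$

Let $\Lambda_\tau F$ be the function on $U_k=(\mathbb Z/k\mathbb Z)^\times$ whose value at $j$ is the coefficient of $\alpha^{-r}$ in $C_{y,n}(\pi j/k+\alpha)$. Define a space $V_\tau$ of functions on $U_k$ as follows.

- If $e=0$, it consists of the constants and has dimension $1$.
- If $e\ge1$, it consists of the $v$ with $v(-j)=(-1)^ev(j)$ and has dimension $\operatorname{tot}(k)/2$.

Parts 2 and 3 of the lemma give $\Lambda_\tau F\in V_\tau$. We obtain a linear map $\Lambda:A\to\bigoplus_\tau V_\tau$.

There are $d-1$ pairs $(n,r)$ with $e=0$ and $\binom{d-1}2$ pairs with $e\ge1$. Each $k$ allows $N-k$ values of $y$. Therefore

$$
\dim\bigoplus_\tau V_\tau=(d-1)\binom{N-2}2+\binom{d-1}2T_N. \tag{4}
$$

**Step 3. The map $\Lambda$ is onto.** Fix $\tau=(k,y,n,r)$. Let $G$ be a form of degree $e$ in the differences $c_{y-k+v}-c_{y-v}$, $1\le v<k$, and put

$$
F=(c_y-c_{y-1})^n\,(c_{y-k}-c_{y-1})^r\,G\in A .
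$$

This function involves only $c_{y-k},\dots,c_y$, and only its first factor involves $c_y$. Hence $C_{y,n'}=0$ for $n'>n$, and

$$
C_{y,n}(a)=(\cot a-\cot ka)^r\;G\Big(\big(\cot((v-k)a)+\cot(va)\big)_{v}\Big).
$$

At $a=\pi j/k$ this has a pole of order at most $r$. Together with part 1 of the lemma, this shows that $\Lambda_{\tau'}F=0$ whenever $\tau'>\tau$ in lexicographic order. Moreover,

$$
(\Lambda_\tau F)(j)=(-1/k)^r\,G\Big(\big(2\cot(\pi jv/k)\big)_v\Big).
$$

By triangularity, it suffices to show that these functions fill $V_\tau$ as $G$ varies.

This is clear for $e=0$. For an odd Dirichlet character $\chi$ modulo $k$, primitive or not, the partial fraction expansion of the cotangent gives

$$
\sum_{v=1}^{k-1}\chi(v)\cot\frac{\pi jv}{k}=\frac{2k}{\pi}\,L(1,\chi)\,\overline{\chi(j)} .
$$

Dirichlet's theorem states that $L(1,\chi)\ne0$ for every nonprincipal $\chi$. So linear forms $G$ yield all odd characters, and hence all odd functions on $U_k$. In particular, they yield $\delta_j-\delta_{-j}$ for each $j$, where $\delta_j$ is the indicator of $j$. For $e\ge1$, the powers

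$$
(\delta_j-\delta_{-j})^e=\delta_j+(-1)^e\delta_{-j}
$$

span $V_\tau$. Thus $\Lambda$ is onto.

**Step 4. The kernel of $\Lambda$.** Consider the $d(N-2)+1$ monomials

$$
M_{x,n}=w_x^nw_{x+1}^{d-n}\quad(0\le x\le N-3,\ 1\le n\le d),\qquad M_{N-2,d}=w_{N-2}^d .
$$

They lie in $\ker\Lambda$ by part 1 of the lemma. The Laurent coefficients of $M_{x,n}$ satisfy

$$
\begin{gathered}
C_{x',n'}=0\quad\text{if }x'<x,\text{ or if }x'=x\text{ and }n'>n,\\
C_{x,n}=(\cot a-\cot2a)^{d-n}=(\sin2a)^{n-d}.
\end{gathered}\tag{5}
$$

So the monomials are linearly independent. We show that they span $\ker\Lambda$.

*An expansion with variable coefficients.* Let $\mathcal R$ be the ring of $\pi$-periodic holomorphic functions on $\mathbb C\setminus\frac\pi2\mathbb Z$, and let $F\in\ker\Lambda$. By parts 1, 2 and 4 of the lemma, all coefficients $C_{x,n}$ of $F$ belong to $\mathcal R$. The same holds for the monomials, and $\sin2a$ is a unit of $\mathcal R$.

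Use (5) to eliminate coefficients, with $x$ increasing and, for each $x$, with $n$ decreasing. This gives $\kappa_{x,n}\in\mathcal R$ such that the remainder $F-\sum\kappa_{x,n}(a)M_{x,n}$ has $C_{x,n}=0$ for all $x\le N-3$, and also $C_{N-2,d}=0$.

For fixed $a\notin\pi\mathbb Q$, the remainder is a rational function of $\zeta=\exp(2\mathrm ib)$ with at most $2d-1$ poles, counted with multiplicity. Every $w_x$ vanishes at $\zeta=0$ and $\zeta=\infty$, so the remainder vanishes to order at least $d$ at both points. It is therefore zero:

$$
F(a,b)=\sum\kappa_{x,n}(a)\,M_{x,n}(a,b). \tag{6}
$$

*The coefficients are bounded.* Suppose that the vector $\kappa=(\kappa_{x,n})$ is unbounded. By periodicity, there are $a_t\notin\pi\mathbb Q$ with $\|\kappa(a_t)\|\to\infty$ such that $a_t\to0$, or $a_t\to\pi/2$, or $\operatorname{Im}a_t\to\pm\infty$. We may assume that $\kappa(a_t)/\|\kappa(a_t)\|\to\kappa^*\ne0$.

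Regard $Q^*=\sum\kappa^*_{x,n}M_{x,n}$ as a form in $\mathbf w=(w_0,\dots,w_{N-2})$. Both sides of (6) are homogeneous of degree $d$ in $\mathbf w$, and $F$ has constant coefficients. Dividing (6) by $\|\kappa(a_t)\|$ therefore shows that

$$
Q^*(\mathbf w^*)=0\quad\text{whenever }\gamma_t\,\mathbf w(a_t,b_t)\to\mathbf w^*\text{ for some }b_t,\gamma_t\in\mathbb C. \tag{7}
$$

Let $x$ be the least index for which some $\kappa^*_{x,n}$ is nonzero.

First suppose that $a_t\to a_0\in\{0,\pi/2\}$. Apply (3), with $k=1$ or $k=2$ respectively and $\gamma_t=a_t-a_0$, to obtain a limit $\mathbf w^*(z)$. Its coordinate $w_x^*$ has a simple pole at $z=0$, while $w_y^*$ is holomorphic there for $y>x$. If $x\le N-3$, then $w_{x+1}^*(0)=\pm\frac12$. Thus $Q^*(\mathbf w^*(z))$ has a pole at $0$, whose order is the largest $n$ with $\kappa^*_{x,n}\ne0$. This contradicts (7).

Next suppose that $\operatorname{Im}a_t\to\pm\infty$. Take $b_t=z-a_t(x+1)$ and $\gamma_t=1$. Then

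$$
w_x^*=\pm\mathrm i-\cot z,\qquad w_{x+1}^*=\cot z\pm\mathrm i,
$$

and all other coordinates are zero. If $x\le N-3$, the restriction of $Q^*$ to these two coordinates is a nonzero binary form, and $w_x^*/w_{x+1}^*$ is not constant in $z$. If $x=N-2$, the second coordinate is absent and $Q^*$ is a nonzero multiple of $w_x^d$. Both cases contradict (7).

So $\kappa$ is bounded. Its singularities are removable, and Liouville's theorem makes it constant. By (6), the monomials span $\ker\Lambda$.

**Completion of the proof.** Steps 3 and 4, together with (4), give

$$
\dim A=d(N-2)+1+(d-1)\binom{N-2}2+\binom{d-1}2T_N .
$$

This is the stated formula, because $\binom{N-2}2+(N-2)=\binom{N-1}2$. $\square$

### C.2 Proof of Lemma C.1

**Part 1.** We have $c_y(a,u-ax)=\cot(u+a(y-x))$, and every derivative of $\cot$ is a polynomial in $\cot$. Hence $C_{x,n}$ is a polynomial in the functions $\cot(a(y-x))$, where $y\ne x$ runs over the indices occurring in $F$. If $c_x$ does not occur, there is no pole at $u=0$.

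**Part 2.** For $a=\pi j/k+\alpha$ with small $\alpha\ne0$, the substitution $u=\alpha z$ gives

$$
\alpha^{d-n}C_{x,n}(a)=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}z^{n-1}\,\alpha^dF(a,\alpha z-ax)\,dz .
$$

By (3), the integrand converges uniformly to a limit that does not depend on $j$.

**Part 3.** This follows from $F(-a,-b)=(-1)^dF(a,b)$.

**Part 4.** Put $a_0=\pi j/k$ and fix $x<k$. At $a=a_0$, the poles in $u$ of all the functions $c_y(a,u-ax)$ lie in $(\pi/k)\mathbb Z$. Hence

$$
J(a)=\frac1{2\pi\mathrm i}\oint_{|u|=\pi/(2k)}u^{n-1}F(a,u-ax)\,du
$$

is holomorphic near $a_0$. For $a\ne a_0$ nearby, the possible poles inside the contour are $u_y=-(a-a_0)(y-x)$ with $y\equiv x\pmod k$. Since $F$ is $\pi$-periodic in $b$, the residue theorem gives

$$
J(a)=C_{x,n}(a)+\sum_{\substack{y\equiv x\ (\mathrm{mod}\ k)\\ y\ge k}}\ \sum_{n'=1}^n\binom{n-1}{n'-1}u_y^{\,n-n'}C_{y,n'}(a).
$$

The double sum is holomorphic at $a_0$ by assumption, so $C_{x,n}$ is too. $\square$

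## D. Remaining Proofs

### D.1 Proof of Proposition 3.6

Put $E_l=e^{ax_l+b}$. By the assumption on the levels, distinct monomials in $E_0,\dots,E_{N-1}$ are distinct exponential functions of $(a,b)$. So the $E_l$ are algebraically independent. The same then holds for the values $s(ax_l+b)=E_l/(1+E_l)$, and for their consecutive differences. No nonzero form vanishes on every $\phi_\theta$, and the duality in Step 1 of Section C.1 gives $\mathcal N_d=\mathcal S_d$. $\square$

### D.2 Proof of Theorem 3.7(b)

Fix $N$ equally spaced points in $[-1,1]$, and let $\delta h\in\mathbb R^{N-1}$ be the vector of consecutive differences of $h$ at these points. Applying $\delta$ in each variable defines a continuous linear map

$$
\delta^{\otimes d}:\mathcal S_d\to\operatorname{Sym}^d(\mathbb R^{N-1}).
$$

It is onto, since every vector equals $\delta h$ for some continuous $h$ of mean zero.

In the symmetric algebra, let $W_n$ be the span of the $n$th powers of the vectors $\delta s(a\,\cdot+b)$. Theorem 3.4 gives $\dim W_n=O(N^3)$ for each fixed $n$. Each $\delta\phi_\theta$ is a linear combination of $m$ such vectors, so

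$$
\delta^{\otimes d}(\mathcal N_d)\subseteq\sum_{n_1+\dots+n_m=d}W_{n_1}\cdots W_{n_m}.
$$

The right side has dimension $O(N^{3m})$, whereas $\operatorname{Sym}^d(\mathbb R^{N-1})$ has dimension asymptotic to $N^d/d!$. If $d>3m$ and $N$ is large, the image of $\mathcal N_d$ is a proper subspace. Hence $\mathcal N_d$ is not dense in $\mathcal S_d$. $\square$
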